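# Hierarchical Guidance and Reversible Pebbling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much expert effort an imitation learner can save by asking whether its subtasks succeeded. We allow any acyclic graph of subtasks, assume a deterministic expert in a class of $2^d$ policies, and charge one unit per label or inspection. For every graph on $H$ decisions, the optimal worst-case learning cost of a deterministic learner is $(1+o(1))\,dP/\log_2P$, where $P+1$ is the graph's *reversible pebbling number* and both $H$ and $d/\log P$ grow. The bounds of Le et al. (2018) correspond to $dP$ on two particular graphs. For sufficiently large policy classes we also treat randomized learners. The best hierarchy costs $(1+o(1))\log_2H/\log_2\log_2H$ per bit of the class, so none is horizon-free. Randomization saves at most a constant factor on trees, but it lowers the worst cost per bit over graphs of in-degree two from $\Theta(H/\log^2H)$ to $\Theta(\sqrt H/\log H)$.

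## 1. Introduction

When a long episode fails, an imitation learner has to find out which of its decisions to correct. Having an expert label all of them is expensive. Le et al. (2018) proposed *hierarchical guidance*, in which the expert inspects subtasks and labels the actions of one that failed. With two levels and horizon $H$, their bound on expert cost falls from order $H$ to order $\sqrt H$ per bit of the policy class. Their analysis gives upper bounds only. It leaves open what can be gained from more levels, from subtasks with shared prerequisites, or from a better learner.

This paper asks: *given the subtask structure of a problem, what is the least expert effort that any learner needs?* For deterministic learners and worst-case realizable classes, we determine the answer for every structure, including the leading constant. It is governed by the reversible pebbling number, a measure of the memory needed for reversible computation.

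The difficulty is in the lower bounds. A learner need not trace a failure to its source. It can label informative states elsewhere, repeat a task with different actions, or fail on purpose. We show that in the worst case these options together save only a logarithmic factor.

We first extend the model of Le et al. to task graphs (Section 3). We then give an algorithm and a matching lower bound for deterministic learners (Section 4), followed by a lower bound for randomized learners with large policy classes (Section 5). Finally, we determine the cost of the best hierarchy and compare deterministic with randomized guidance (Section 6).

## 2. Related Work

**Imitation Learning.** The closest work is that of Le et al. (2018), which builds on DAgger (Ross et al., 2011). Rajaraman et al. (2020) and Foster et al. (2024) prove lower bounds on the number of labeled trajectories. Li & Zhang (2025) charge for individual states, as we do. Rajaraman et al. (2026) learn semiautomata with supervision subpolynomial in the horizon, using queries that reveal the expert's intermediate states. The last four works do not treat pass/fail inspection of subtasks.

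**Query Learning.** Our algorithm modifies halving (Littlestone, 1988) by first querying points on which the remaining policies disagree substantially. This way of saving a logarithmic factor is due to Bshouty et al. (1993); see also Hegedüs (1995). Locating an incorrect rule by questioning subcomputations goes back to Shapiro (1983). Our main contribution is the converse: for deterministic learners, combining these two ideas is asymptotically optimal on every task graph.

**Pebbling and Local Search.** Chan (2013) proved that the reversible pebble game of Bennett (1989) has the same value as the games of Dymond & Tompa (1985) and Raz & McKenzie (1999). Our square-root search strategy is that of Aldous (1983). Göös & Pitassi (2014) proved a square-root lower bound for randomized search on bounded-degree pebbling instances. We need a version for instances with a unique solution, and prove it by the relational method of Aaronson (2006). These works concern a single search, with no policy class or labels.

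## 3. Task Graph Formalism

All logarithms are base two. A *task graph* $G$ is a directed acyclic graph on a set $V$ of $H$ nodes, with a unique sink $r$ and maximum in-degree $\Delta$. Each node carries one decision and one subgoal. Its predecessors are its prerequisites, and $r$ is the overall goal.

An episode visits the nodes in a fixed topological order. At node $v$, the learner observes a state $s_v$ and chooses an action $a_v$. An environment *instance* determines, from the actions, the states and a hidden set $F\subseteq V$ of failed nodes. The expert is a deterministic policy $\pi^\star$ in a known finite class $\Pi$. We call $v$ a *deviation* if $a_v\ne\pi^\star(s_v)$.

**Assumption (compositionality).** If no predecessor of $v$ fails and $v$ is not a deviation, then $v$ does not fail.

As in Le et al., there is no converse, so a subtask may succeed despite deviations. After each episode the learner can adaptively call two operations:

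- $\texttt{Label}(v)$ returns $\pi^\star(s_v)$.
- $\texttt{Inspect}(v)$ returns *Fail* if $v\in F$ and *Pass* otherwise.

Every episode is first monitored by $\texttt{Inspect}(r)$. The *learning cost* is the number of operations over an infinite sequence of episodes, excluding monitoring inspections that pass. Failed ones must be charged, since otherwise trying the policies one by one would be free.

Let $C_{\rm det}(G,d)$ be the least cost that a deterministic learner can guarantee against all experts and all instance sequences fixed in advance, for the worst class with $|\Pi|\le2^d$. Define $C_{\rm rand}(G,d)$ in the same way for randomized learners and expected cost. The *prices per bit* $\rho_{\rm det}(G)$ and $\rho_{\rm rand}(G)$ are the corresponding values of $\limsup_{d\to\infty}C(G,d)/d$.

**Finding a Fault.** A *pattern* is a set $X\subseteq V$ containing $r$. A *fault* of $X$ is a node of $X$ with no predecessor in $X$. After a failed episode, $F$ is a pattern and each of its faults is a deviation.

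Let $P=P(G)$ be the worst-case number of *probes* "is $v\in X$?" needed to find a fault deterministically. This is the Raz–McKenzie game without its initial move at the sink. By Chan (2013), $P+1$ is the reversible pebbling number of $G$ (see Chan et al., 2015, Eq. 2.4). That is the least number of pebbles needed to go from the empty graph to a single pebble on $r$, when a pebble may be placed on or removed from a node only while all its predecessors are pebbled.

For randomized search we also allow *guesses*. A guess of $v$ reveals only whether $v$ is a fault, and the search ends at the first correct guess. Let $R$ be the optimal worst-case expected number of probes and guesses. Let $R_1$ be the same quantity for patterns with exactly one fault. Appendix B shows that

$$\max\{\log H,\ (\Delta+1)/2\}\le R_1\le R\le P+1.\tag{1}$$

**The Graphs of Le et al.** Flat imitation is a star with $H_{\rm full}$ leaves, for which $P=H_{\rm full}$.

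A two-level task with $H_{\rm hi}$ subtasks of length $H_{\rm lo}$ has a node for each primitive step, each subgoal choice and each subtask completion. Completion $h$ requires its own steps, the first $h$ choices and the earlier completions. The sink requires all choices and completions. Probing the choices and completions in order, and then the steps of one subtask, takes at most $2H_{\rm hi}+H_{\rm lo}$ probes. That many are needed when only the last completion and the sink fail, so $P=2H_{\rm hi}+H_{\rm lo}$.

Under the cost model of Le et al., these two values of $P$ are exactly the denominator and numerator of their cost ratio (their Eq. 3). Our model differs in allowing operations on single steps and policy classes that need not be products across levels.

## 4. Deterministic Guidance

Finding a fault is expensive, so Algorithm 1 searches only when any fault would eliminate nearly all remaining policies.

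> **Algorithm 1: Guided halving with threshold $\theta\le1/2$**
>
> Initialize $W\leftarrow\Pi$. In each episode:
>
> 1. At every state, play the most common action among the policies in $W$.
> 2. If $\texttt{Inspect}(r)$ passes, go to the next episode.
> 3. If more than $\theta|W|$ policies disagree with $a_v$ at some node $v$, call $\texttt{Label}(v)$ and delete the inconsistent policies.
> 4. Otherwise, run a fault search on $F$ until a deviation $v$ is known, using $\texttt{Inspect}$ for probes and $\texttt{Label}$ for guesses. Delete the policies that play $a_v$ at $s_v$.

**Theoretical Analysis.** Appendix A contains the proofs of Theorems 1–3.

**Theorem 1.** *Let $B\ge16$ and $\varphi(B)=B/\log\frac{B}{2\log B}$. If $B\ge P+1$, then $C_{\rm det}(G,d)\le d\varphi(B)$. If $B\ge R+1$, then $C_{\rm rand}(G,d)\le d\varphi(B)$.*

**Theorem 2.** *Let $G$ have at least two nodes, and let $k,m\ge1$ be integers. There is a class of $(2^kP)^m$ policies with two actions on which every deterministic learner has worst-case learning cost at least*

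$$m\,(P-2P/k-1).$$

*The hard sequence cycles through $m$ fixed instances whose states are known in advance and do not depend on the actions.*

Take $B=\max\{P+1,16\}$, $k=\lceil\sqrt{\log P}\rceil$ and $m=\lfloor d/(k+\log P)\rfloor$. For every task graph with $P\ge2$, we obtain

$$C_{\rm det}(G,d)=\left(1+O\!\left(\frac1{\sqrt{\log P}}+\frac{\log P}{d}\right)\right)\frac{dP}{\log P},\tag{2}$$

with absolute implied constants. By (1), $P\to\infty$ as $H\to\infty$.

A direct reduction would store the location of a fault in the expert's policy. That uses $\log H$ bits and proves a price of only $P/\log H$, which is constant on a chain. Our proof stores a hash of the location, of about $\log P$ bits, and shows that finding the hash is almost as hard as finding the fault.

## 5. Randomized Guidance

A randomized learner needs a different construction, because the adversary cannot anticipate its search. We use a class in which finding a fault reveals few bits about the expert, and the remaining uncertainty is reused in later instances. Let $h$ denote binary entropy.

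**Theorem 3.** *For every task graph with $R_1>1$ and every $p\in(0,1/2]$,*

$$\liminf_{d\to\infty}\frac{C_{\rm rand}(G,d)}d\ge\frac1\lambda,\qquad\text{where }\lambda=(1+3p)\left(\frac{\log(1/p)}{R_1-1}+h(p)\right).$$

For $p=1/(R_1\log R_1)$, we have $\lambda=(\log R_1+O(\log\log R_1))/R_1$. Together with Theorem 1, this gives, uniformly over graphs as $H\to\infty$,

$$(1-o(1))\frac{R_1}{\log R_1}\le\rho_{\rm rand}(G)\le(1+o(1))\frac R{\log R}.\tag{3}$$

The two sides agree up to constants on trees and on the two-level graph, and they determine the extremal prices below. We do not know whether they agree on every graph.

**Subtasks Chosen by the Learner.** One might try to evade the bound by designing subtasks after seeing the class and the episode. To model this, suppose that the instance and actions determine a set of *harmful* deviations, and that the episode fails exactly when this set is nonempty. A *free-form inspection* names any $U\subseteq V$ and reports, at unit cost, whether $U$ contains a harmful deviation. Theorem 3 holds in this model with $\log H$ in place of $R_1$ (Appendix A.4).

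## 6. Comparing Task Graphs

**Theorem 4.** *The following hold as $H\to\infty$.*

*(a) The minimum of $\rho_{\rm det}$ over all task graphs on $H$ nodes, and the minimum of $\rho_{\rm rand}$, are both*

$$(1+o(1))\frac{\log H}{\log\log H}.$$

*The same lower bound holds with free-form inspections.*

*(b) On trees, $\rho_{\rm rand}=\Theta(\rho_{\rm det})=\Theta(P/\log P)$, with absolute constants.*

*(c) Over graphs of in-degree at most two,*

$$\max_G\rho_{\rm det}(G)=\Theta\!\left(\frac H{\log^2H}\right),\qquad\max_G\rho_{\rm rand}(G)=\Theta\!\left(\frac{\sqrt H}{\log H}\right).$$

The proof is in Appendix B.

**Changing the Learner and the Hierarchy.** On both graphs of Le et al., $R_1\ge(\Delta+1)/2\ge P/2$. Their price $P$ can therefore be improved by a factor $\Theta(\log P)$ and no more, even with randomization. Changing the graph can save much more, down to the limit in (a).

**Shared Prerequisites.** By (b) and (c), randomization gives an unbounded gain only when some subtask is a prerequisite of several others. The gain can then be polynomial in $H$.

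**The Price of Tolerating Deviations.** The barrier in (a) arises because deviations may pass inspection. Suppose instead that, on a chain, a node fails exactly when a deviation occurs at or before it. Then cost $3d$ suffices for every $H$.

To see this, play the most common action. After a failure, let $v$ be the first node by which at least half of $W$ has disagreed with the learner. If there is none, the failure itself halves $W$. Otherwise, label $v$ and inspect its predecessor, if it has one. Whether the first deviation lies before, at or after $v$, at most half of $W$ remains consistent.

## 7. Conclusion

For deterministic learners and worst-case realizable classes, the cost of hierarchical guidance is determined to leading order by the reversible pebbling number. For randomized learners and large classes, we have tight bounds for the best hierarchy, for all trees, and for the worst graphs of in-degree two.

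A proof that $R=O(R_1)$ would make (3) tight on every graph. Theorem 3 also takes $d$ large relative to $H$, and a version as uniform in $d$ as (2) remains open. Our bounds measure expert effort and do not address the computation needed to maintain $W$.

## A. Proofs

### A.1. The Upper Bound

*Proof of Theorem 1.* Run Algorithm 1 with an optimal search and $\theta=2\log B/B\le1/2$. The expert is never deleted.

An episode using step 3 costs 2. If the label equals $a_v$, less than a $1-\theta$ fraction of $W$ survives. Otherwise at most half survives, since $a_v$ was a most common action. In both cases $\log|W|$ drops by at least $\theta$.

In step 4, a label that differs from $a_v$ exhibits a deviation and ends the search. A label equal to $a_v$ shows that $v$ is not a fault, which answers the guess. Every fault is a deviation, so the episode costs at most $B$, in conditional expectation if the search is randomized. Here $\log|W|$ drops by at least $\log(1/\theta)$.

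If the two steps are used $N_3$ and $N_4$ times, then $\theta N_3+\log(1/\theta)N_4\le d$. Since $2/\theta\le\varphi(B)=B/\log(1/\theta)$, the expected cost is at most $\mathbb E[2N_3+BN_4]\le d\varphi(B)$. ∎

### A.2. The Hard Instances

Both lower bounds use actions $\{0,1\}$ and states that do not depend on the actions. Write $z_v=\pi^\star(s_v)$. An instance has a pattern $X$ with a unique fault $f$, and satisfies $z_f=1$. Counting each node among its own ancestors, we let $v$ fail exactly when

- (i) some ancestor $u$ of $v$ has $a_u=1$ and $z_u=0$, or
- (ii) $v\in X$ and $a_f=0$.

Walking backward within $X$ must end at $f$, so $f$ is an ancestor of every node of $X$. In particular, whether $v$ fails depends only on the actions at its ancestors.

To check compositionality, suppose that $a_v=z_v$ and all predecessors of $v$ pass. Then (i) is false. If (ii) held, then $v\ne f$ because $z_f=1$. So $v$ would have a predecessor in $X$, which would also fail by (ii).

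We answer operations by *reading* bits of $z$ and probing $X$. For $\texttt{Label}(v)$, read $z_v$. For $\texttt{Inspect}(v)$, proceed as follows.

1. Read $z_u$ for the ancestors $u$ of $v$ with $a_u=1$, in a fixed order. At the first zero, stop and return *Fail*.
2. If no zero appears and $f$ was among these nodes, return *Pass*.
3. Otherwise, probe $v$ and return *Fail* exactly when $v\in X$.

The last answer is correct because in that case $v\in X$ implies $a_f=0$. Call a probe, or a read that returns zero, a *miss*. The procedure gives the following.

**Lemma 1.** *Each operation causes at most one miss. A passing $\texttt{Inspect}(r)$ reads $z_f$ and causes no miss. Hence the learning cost is at least the number of misses.*

### A.3. The Deterministic Lower Bound

A coloring $\chi:V\to[n]$ defines a *color game*. The secret is a directed path from some node $f$ to $r$. A move either probes a node for membership in the path or guesses a color. The player wins on guessing $\chi(f)$. Let $D(\chi)$ be the optimal deterministic worst-case number of moves before the winning one.

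**Lemma 2.** *For $n=2^kP$, some coloring has $D(\chi)\ge P-2P/k-1$.*

*Proof.* **Choosing the coloring.** Fix a decision tree $\mathcal T$ of depth $P$ that finds a fault and probes no node twice on a branch. Color the nodes independently and uniformly. Call a probe a *repeat* if its color appeared earlier on its branch.

Given the earlier colors on a branch, a probe is a repeat with probability at most $P/n=2^{-k}$. With $j=\lfloor2P/k\rfloor+1$, a fixed branch therefore has at least $j$ repeats with probability at most $2^P2^{-kj}<2^{-P}$. There are at most $2^P$ branches, so we can fix $\chi$ with at most $2P/k$ repeats on each.

**Simulating a player.** Let $\mathcal A$ be an optimal player of the color game. We use it to find a fault of an arbitrary pattern $X$. Maintain a node $u\in X$, a path $\gamma$ from $u$ to $r$, and a set $Z$ of nodes known to lie outside $X$. Initially $u=r$, $\gamma=(r)$ and $Z=\emptyset$. Let $S$ be the set of nodes that reach $u$ by a path avoiding $Z$, including $u$ itself.

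While $S$ contains at least two unguessed colors, answer the next move of $\mathcal A$ as follows.

- Reject a guess.
- For a probe of $v\notin S\setminus\{u\}$, answer yes exactly when $v\in\gamma$.
- For a probe of $v\in S\setminus\{u\}$, probe $X$ and relay the answer. If it is no, add $v$ to $Z$. If it is yes, prepend to $\gamma$ a path from $v$ to $u$ within $S$, and set $u\leftarrow v$.

Neither $S$ nor $S\cup\gamma$ ever grows. Nodes answered yes lie on $\gamma$, and nodes answered no lie outside $S\cup\gamma$. Thus, for each $w\in S$ of unguessed color, a path from $w$ to $u$ within $S$, followed by $\gamma$, is a secret consistent with all answers.

Before each simulated move there are consistent secrets of two colors, and the move fails to win against at least one. So if the simulation makes $q$ probes of $X$ and rejects $g$ guesses, then $q+g\le D(\chi)$. When it stops, $S$ contains at most $g+1$ colors.

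**Finishing the search.** Run $\mathcal T$ on the pattern $X'=(X\cap S)\cup\gamma$. Only probes inside $S$ require probes of $X$. By the choice of $\chi$, there are at most $g+1+2P/k$ of them.

Let $w$ be the fault of $X'$ that is found. Every node of $\gamma$ other than $u$ has a predecessor in $X'$, so $w\in X\cap S$. Each predecessor of $w$ lies in $Z$ or in $S\setminus X'$, and hence outside $X$. Therefore $w$ is a fault of $X$, and

$$P\le q+g+1+2P/k\le D(\chi)+1+2P/k.\qquad∎$$

*Proof of Theorem 2.* Take $\chi$ from Lemma 2. The states are the pairs $(i,j)\in[m]\times[n]$. For each $c\in[n]^m$, the policy $\pi_c$ plays 1 at $(i,j)$ exactly when $c_i=j$.

Instance $i$ shows the state $(i,\chi(v))$ at node $v$. Its pattern is a path from a node $f_i$ to $r$, whose unique fault is $f_i$. The expert has $c_i=\chi(f_i)$. Reading $z_v$ in instance $i$ is then a guess of $\chi(v)$ in the $i$th copy of the color game. Until a read returns 1, each operation on that instance is exactly one move of this game, and is a miss.

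The game is finite, so an adaptive adversary can answer the first $D(\chi)$ moves consistently with some secret and without allowing a win. Use one such adversary per instance, and fix a consistent secret after those moves. Each instance receives that many operations, since it recurs forever and is always monitored.

The learner is deterministic, so it behaves identically when these secrets are fixed from the start. By Lemma 1, it pays at least $mD(\chi)$. ∎

### A.4. The Randomized Lower Bound

*Proof of Theorem 3.* By the minimax theorem, there is a distribution $\nu$ on patterns with one fault under which every search makes at least $R_1$ moves in expectation.

Let $N=2^d$. States are vectors in $\{0,1\}^N$, and policy $j$ plays coordinate $j$. There are $d$ stages, after which the last instance repeats forever. Stage $t$ presents one instance $K=\lceil H/p\rceil$ times. Its pattern $X_t\sim\nu$ is drawn independently and has fault $f_t$. Its states are the columns of a table $M_t\in\{0,1\}^{N\times V}$. We compare two experiments.

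- Under $\mathbf P$, the expert $J$ is uniform on $[N]$. The table entries are independent Bernoulli$(p)$ variables, except that $M_t(J,f_t)=1$. The vector $z$ is row $J$.
- Under $\mathbf Q$, all table entries are independent Bernoulli$(p)$ variables. Each stage draws $z$ separately, with $z_{f_t}=1$ and independent Bernoulli$(p)$ entries elsewhere.

Since $\mathbf P$ is a distribution over valid experts and fixed instance sequences, it suffices to bound the expected cost of a deterministic learner under $\mathbf P$. We may assume that the learner is defined on all histories and repeats no operation within an episode. Its cost $c_t$ in stage $t$ is then at most $(2H+1)K$.

Let $A_t$ be the set of nodes other than $f_t$ that are read in stage $t$. Define

$$i_t=\log\frac1p+\sum_{u\in A_t}\log\frac1{p^{z_u}(1-p)^{1-z_u}},\qquad I_t=i_1+\dots+i_t.$$

Let $\tau$ be the first $t$ with $I_t\ge d-\sqrt d$. Since $i_t\ge1$, we have $\tau\le d$.

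**The cost under $\mathbf Q$.** Condition on the earlier stages and on $M_t$, and write $\kappa=\mathbb E c_t$ and $\alpha=\mathbb E|A_t|$. Given $X_t$ and the preceding reads, each newly read bit in $A_t$ is Bernoulli$(p)$. Its zeros are misses, so

$$(1-p)\alpha\le\kappa,\qquad\mathbb E i_t=\log(1/p)+h(p)\alpha.\tag{4}$$

The stage also yields a search for $f_t$. Simulate the learner and relay the probes. When a node $u$ is first read, guess $u$, and if the guess is wrong, sample $z_u$ privately. If the stage ends with no correct guess, guess all nodes. In that case all $K$ episodes failed by Lemma 1, so these extra guesses number at most $H\le pc_t$.

The search follows a prefix of the stage. Its moves consist of at most $c_t$ misses, the guesses at nodes of $A_t$ whose bit is 1, the extra guesses, and one correct guess. Using $\alpha\le2\kappa$,

$$R_1\le\kappa+p\alpha+p\kappa+1\le1+(1+3p)\kappa.\tag{5}$$

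By (4), $\alpha\le(1+3p)\kappa$, so (4) and (5) give $\mathbb E i_t\le\lambda\kappa$. The event $\{t\le\tau\}$ depends only on the earlier stages. Summing over $t$,

$$\mathbb E_{\mathbf Q}\sum_{t\le\tau}c_t\ge\frac{\mathbb E_{\mathbf Q}I_\tau}\lambda\ge\frac{d-\sqrt d}\lambda.\tag{6}$$

**Passing to $\mathbf P$.** Let the record $\omega$ consist of the patterns, the tables and the bits read through stage $\tau$. It determines the learner's cost in those stages. Let $W_t$ be the set of policies whose rows, in each stage up to $t$, have a 1 at the fault and match every bit read. Set $W_0=[N]$, and write $\mu$ for product Bernoulli$(p)$ measure. Then

$$\mathbf Q(\omega)=\prod_{t\le\tau}\frac{\nu(X_t)\mu(M_t)2^{-i_t}}p,\qquad\mathbf P(\omega\mid J=j)=\mathbf 1[j\in W_\tau]\prod_{t\le\tau}\frac{\nu(X_t)\mu(M_t)}p,$$

and so

$$\mathbf P(\omega)/\mathbf Q(\omega)=|W_\tau|\,2^{I_\tau-d}.\tag{7}$$

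Call stage $t$ *balanced* if every $y\in\{0,1\}^V$ is the row of at least $(1-d^{-2})\mu(y)|W_{t-1}|$ members of $W_{t-1}$. In a balanced stage, whichever bits are read,

$$|W_t|\ge(1-d^{-2})\,2^{-i_t}|W_{t-1}|.$$

If $t\le\tau$ and all earlier stages are balanced, then $|W_{t-1}|\ge(1-1/d)2^{d-I_{t-1}}\ge2^{\sqrt d-1}$ for $d\ge2$. Under $\mathbf Q$, the table $M_t$ is independent of the past. Since $\mu(y)\ge p^H$, Chebyshev's inequality and a union bound over $y$ show that stage $t$ is then unbalanced with probability at most

$$\delta=d^4(2/p)^H2^{1-\sqrt d}.$$

Hence all stages through $\tau$ are balanced with $\mathbf Q$-probability at least $1-d\delta$. On this event, the ratio (7) is at least $1-1/d$. The cost in (6) never exceeds $(2H+1)Kd$, so the expected cost under $\mathbf P$ is at least

$$(1-1/d)\left(\frac{d-\sqrt d}\lambda-(2H+1)Kd^2\delta\right)=(1-o(1))\frac d\lambda$$

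as $d\to\infty$. ∎

**Free-form inspections.** Declare $u$ harmful if $a_u=1$ and $z_u=0$, or if $u=f$ and $a_f=0$. Answer an inspection of $U$ as in Appendix A.2, with $U$ replacing the ancestors of $v$ and "is $f\in U$?" replacing the probe. Lemma 1 still holds.

Draw $f$ uniformly from $V$. The answers received by a deterministic search form a prefix-free binary code for $f$, so every search makes at least $\log H$ moves in expectation. The proof above now applies with $\log H$ in place of $R_1$.

## B. Search Costs of Task Graphs

*Proof of (1).* The last two inequalities follow from the definitions. Taking $X$ to be a path to $r$ from a uniform node gives $R_1\ge\log H$, by the coding argument just used.

Next, fix a node $w$ with $\Delta$ predecessors and a path from $w$ to $r$. Form $X$ by adding a uniform predecessor $u$ of $w$. Until $u$ is probed or guessed, the answers do not depend on $u$. Hence $R_1\ge(\Delta+1)/2$. ∎

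*Proof of Theorem 4(a).* On a chain, binary search finds a fault, so $P\le\lceil\log H\rceil$. Theorem 1 gives the upper bound. The lower bounds follow from (1), (3) and the free-form version of Theorem 3. ∎

*Proof of Theorem 4(b).* By (2) and (3), it suffices to show that $P\le12R_1+3$ on trees.

Define weights from the leaves toward $r$. List the predecessors of $v$ as $v_1,\dots,v_k$ in decreasing order of $\Phi$, and set

$$w(v)=\begin{cases}1,&k\le1,\\ \max_{2\le j\le k}2^{j-2}\Phi(v_j),&k\ge2,\end{cases}\qquad\Phi(v)=w(v)+\Phi(v_1),$$

where $\Phi(v_1)=0$ if $k=0$.

**Upper bound on $P$.** We use weighted search along heavy paths. From a node $u\in X$, consider the path that repeatedly takes the first predecessor. Its weights $w$ sum to $\Phi(u)$. Gilbert & Moore (1959) give a binary search over this path that reaches each outcome $v$ in at most $\log(\Phi(u)/w(v))+2$ comparisons. With probes as comparisons, it ends at a node $v\in X$ whose first predecessor, if any, is outside $X$.

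Now probe $v_2,v_3,\dots$ in order. If $v_j$ is the first in $X$, this takes $j-1\le\log(w(v)/\Phi(v_j))+1$ probes, and we restart at $v_j$. If none is in $X$, then $v$ is a fault, and we used at most $\log w(v)+1$ probes.

Each restart at least halves $\Phi$, because $\Phi(u)\ge\Phi(v_1)+\Phi(v_2)$. There are thus at most $\log\Phi(r)+1$ rounds. The logarithms telescope, giving $P\le4\log\Phi(r)+3$.

**Lower bound on $R_1$.** Generate $X$ by walking from $r$. At $v$, move to $v_1$ with probability $\beta=\Phi(v_1)/\Phi(v)$. Otherwise, stop if $k\le1$. If $k\ge2$, take a *side step* to a uniform member of $\{v_2,\dots,v_j\}$, where $j$ attains the maximum in $w(v)$. Let $f$ be the final node, and let $\sigma$ be the sum of $j-2$ over the side steps. We have

$$\log\Phi(v)=h(\beta)+\beta\log\Phi(v_1)+(1-\beta)\log w(v),$$

and $\log w(v)\le j-2+\log\Phi(v_i)$ for $2\le i\le j$. Since $f$ determines the walk, induction gives $\log\Phi(r)\le\operatorname{Ent}(f)+\mathbb E\sigma$, where $\operatorname{Ent}$ is Shannon entropy. The coding argument gives $\operatorname{Ent}(f)\le R_1$.

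Condition on a side step at $v$. Until a search touches the chosen subtree, its answers do not depend on which of the $j-1$ subtrees was chosen. It therefore touches at least $(j-2)/2$ wrong subtrees in expectation. The wrong subtrees of different side steps are disjoint, so $\mathbb E\sigma\le2R_1$. Thus $\log\Phi(r)\le3R_1$. ∎

*Proof of Theorem 4(c).* For in-degree two, the Dymond–Tompa game has value $O(H/\log H)$ (Dymond & Tompa, 1985), and this value is $P+1$ (Chan, 2013). Paul et al. (1977) construct graphs of in-degree two with $\Theta(H)$ nodes that need $\Omega(H/\log H)$ pebbles even when removal is unrestricted. Padding with a chain after the sink does not lower $P$. The deterministic claim follows from (2).

**Upper bound on $R$.** Following Aldous (1983), probe $q=\lfloor\sqrt{\Delta H}\rfloor$ independent uniform nodes. Among these nodes and $r$, let $u$ be the topologically earliest member of $X$. The expected number of members of $X$ before $u$ is at most $\sum_{i=1}^H(1-i/H)^q\le H/(q+1)$. Walk backward from $u$ within $X$, probing all predecessors at each step, and guess the final node. This gives $R\le2\sqrt{\Delta H}+\Delta+1$.

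**Lower bound on $R_1$.** Let $k=2^\ell\ge2$ be the largest power of two with $k^2+1\le H$. Use nodes $(i,y)$ with $0\le i\le k$ and $y\in\{0,1\}^{\min(i,\ell)}$. The predecessors of $(i-1,y)$ are the two nodes of layer $i$ obtained by appending a bit to $y$ and keeping at most the last $\ell$ bits. Pad to $H$ nodes with a chain after the sink. Each $b\in\{0,1\}^k$ defines a path $X_b$ to the sink, whose unique fault lies in layer $k$ and is named by the last $\ell$ bits of $b$.

Draw $b$ and $t\in[k]$ uniformly. Let $b'$ agree with $b$ before position $t$, differ at $t$, and be independent and uniform afterward. The pair $(b,b')$ is exchangeable, and the two faults differ with probability at least $1/2$.

Fix a deterministic search. When the faults differ, its runs on $X_b$ and $X_{b'}$ must receive different answers. The first such answer concerns a node on exactly one of the two paths. By exchangeability, the run on $X_b$ touches $X_{b'}\setminus X_b$ with probability at least $1/4$.

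On the other hand, given $b$, a fixed node $(i,y)\notin X_b$ lies on $X_{b'}$ with probability at most

$$\frac1k\sum_{t=1}^i2^{-\min(i-t,\ell)}\le\frac3k.$$

The expected number of moves is therefore at least $k/12$, so $R_1=\Omega(\sqrt H)$. The randomized claim follows from (3). ∎
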